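# Quantile Restrictions in Multinomial Choice: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary quantile restriction reveals the ranking of utility indices even when agents differ in an unobserved error scale. This paper finds all multinomial ranking rules with this property, assuming unrestricted indices and absolutely continuous error differences with full support. Under full attention, the property holds exactly when a valid maximum score criterion exists, and the ranking regions then form a barycentric subdivision of the probability simplex. The subdivisions that occur have one parameter for two alternatives, five for three, and $2J-2$ for $J\ge4$. If choice probabilities have a nonzero derivative at total indifference, the rule must rank alternatives by $p_j/\pi_j$ for fixed shares $\pi$, and all positive shares occur. For $J\ge4$, connected consideration sets, even if correlated with the errors, add only translates of the full attention rules and one exceptional family.

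**Keywords:** Multinomial choice; Quantile restrictions; Maximum score; Scale heterogeneity; Non-exchangeability; Consideration sets

## 1 Introduction

In the binary model $Y=1(x\beta+\varepsilon\ge0)$ of Manski (1985, 1988), setting the conditional $\tau$-quantile of $\varepsilon$ to zero gives, under regularity conditions,
$$P(Y=1\mid x)\ge 1-\tau\iff x\beta\ge0. \tag{1}$$
The standard counterpart for $J$ alternatives, with indices $v_j=x_j\beta_j$ and choice probabilities $p_j$, is the rank order property of Manski (1975):
$$p_j\ge p_k\iff v_j\ge v_k. \tag{2}$$
Property (2) extends only the median case of (1).

Komarova (2026) asks what extends the other quantiles. She defines a multinomial quantile model as a common partition of choice probabilities into ranking regions, and explores two routes to one. On the behavioral route, balanced limited attention gives linear partitions. On the distributional route, a broad class of non-exchangeable errors has no common partition, while a single location-scale family has its own, generally curved, partition. Binary quantile restrictions lie between these extremes: each is a large class of distributions sharing one threshold. Which multinomial partitions are shared in this way is left open.

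This paper answers that question under one requirement that (1) satisfies. Rankings must remain recoverable when the errors are multiplied by an independent, unobserved scale factor. Such a factor arises when the error scale depends on an omitted variable, and it is a familiar concern in applications (Fiebig, Keane, Louviere and Wasi, 2010). I call the requirement *scale robustness*. Throughout, indices range over $\mathbb R^J$, and error differences are absolutely continuous with full support.

There are three contributions.

The first is a complete classification under full attention. A class of error distributions is scale robust if and only if it has a valid maximum score criterion, and its partition is then a barycentric subdivision of the simplex (Theorem 1). Theorem 2 determines exactly which subdivisions occur and constructs errors for each. For $J\ge4$, the scalar $\tau$ is replaced by a *pair* of probability vectors $(\pi,b)$. The first gives the shares at total indifference. The second governs how the share of a discarded alternative is divided among the rest. The case $J=3$ is exceptional and has one further parameter.

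The second contribution concerns models whose choice probabilities have a nonzero derivative at total indifference. For these, the only scale robust rule under full attention is
$$p_j/\pi_j\ge p_k/\pi_k\iff v_j\ge v_k. \tag{3}$$
Theorem 3 shows that (3) is equivalent to a system of ordinary conditional quantile restrictions on error differences. For every positive $\pi$, it holds on a nonparametric class. The distributional route therefore does yield non-median models that allow heteroskedasticity of unknown form.

The third contribution joins the two routes. Let $J\ge4$, and let consideration sets be connected and arbitrarily correlated with the errors. Every scale robust rule is then a translate of a full attention rule, unless all comparisons are pairwise and involve one fixed alternative (Theorem 4). That exception is also classified.

The closest work is Komarova (2026), from which I take the question and the notion of ranking recovery. Her Proposition 3 rules out recovery in classes containing both an asymmetric distribution and its relabeling. The classes found here are generally not closed under relabeling. Her Theorems 7 and 8 give recovery when the scale is a function of observed covariates, and the present results determine which partitions survive when it is not. Goeree, Holt and Palfrey (2005) and Fox (2007) derive (2) from exchangeability. Khan, Komarova and Nekipelov (2026) take (2) as a primitive and study estimation.

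Several ingredients come from other literatures. The link between scores and polyhedral partitions is familiar from elicitation (Lambert and Shoham, 2009), and my score uses the standard convex lifting of a barycentric subdivision (see De Loera, Rambau and Santos, 2010). Formula (6) below is known as a model of choice across menus: it is an instance of the weighted linear model of Chambers, Masatlioglu, Natenzon and Raymond (2025) and of the rank-one Markov chain model of Blanchet, Gallego and Goyal (2016). Here it is derived from ranking recovery. My construction for it modifies the exponential errors of Daganzo (1979) and Alptekinoğlu and Semple (2016). Powers of a common c.d.f., which appear in Theorem 3, also arise in the invariance results of Mattsson, Weibull and Lindberg (2014).

Section 2 reviews binary choice, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

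## 2 Binary choice

Label the alternatives 1 and 2, and let $\varepsilon_1-\varepsilon_2$ have a continuous, strictly increasing c.d.f. A tie in the indices produces $p_1=P(\varepsilon_1>\varepsilon_2)$, and every other value in $(0,1)$ comes from a strict ranking. A class of distributions therefore reveals rankings exactly when this probability equals a common value $1-\tau$.

Thus the maximal classes that reveal rankings are the quantile restrictions. Multiplying the errors by a positive random factor does not change $P(\varepsilon_1>\varepsilon_2)$, so these classes are automatically scale robust. Each also has a maximum score criterion, which awards $1(Y=1)-(1-\tau)$ for ranking alternative 1 first and zero otherwise. With more alternatives, neither property is automatic.

## 3 Multinomial choice

### 3.1 Notation and preliminaries

Let $\mathcal J=\{1,\dots,J\}$. Write $\Delta_S$ for the probability vectors vanishing outside $S\subseteq\mathcal J$, and $\Delta^\circ$ for the strictly positive probability vectors. Let $\mathbf 1_S$ be the indicator vector of $S$ and $e_j=\mathbf 1_{\{j\}}$. For a vector $b$, let $b(S)=\sum_{j\in S}b_j$. If $b$ is positive, $b^S\in\Delta_S$ has coordinates $b_j/b(S)$ on $S$.

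A *model* $P$ is a joint distribution of errors $\varepsilon\in\mathbb R^J$ and a nonempty consideration set $A\subseteq\mathcal J$. The agent maximizes $v_j+\varepsilon_j$ over $j\in A$, and $\Psi_P(v)$ is the vector of choice probabilities. A menu $B$ is *active* if $\gamma_B=P(A=B)>0$. The *comparison graph* joins two alternatives if they share an active menu. *Full attention* means $\gamma_{\mathcal J}=1$.

**ASSUMPTION 1** (maintained throughout). *Conditional on each active menu, $(\varepsilon_j-\varepsilon_J)_{j<J}$ is absolutely continuous with support $\mathbb R^{J-1}$. The comparison graph is connected.*

The ranking of $v$, including ties, is described by its chain of nonempty upper sets,
$$\mathcal U(v)=\big\{\{j:v_j\ge v_k\}:k\in\mathcal J\big\}.$$
An ordering $\sigma=(\sigma_1,\dots,\sigma_J)$ is *compatible* with $v$ if $v_{\sigma_1}\ge\dots\ge v_{\sigma_J}$. Equivalently, every set in $\mathcal U(v)$ is one of the sets $S^\sigma_m=\{\sigma_1,\dots,\sigma_m\}$. The compatible orderings determine $\mathcal U(v)$.

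A *scale mixture* $Q$ of $P$ is the distribution of $(s\varepsilon,A)$, where $s>0$ is independent of $(\varepsilon,A)$. It satisfies Assumption 1, and $\Psi_Q(v)=E\,\Psi_P(v/s)$.

**DEFINITION 1.** A class $\mathcal P$ of models is *scale robust* if, for all scale mixtures $Q,Q'$ of its members and all $v,w\in\mathbb R^J$,
$$\Psi_Q(v)=\Psi_{Q'}(w)\ \Longrightarrow\ \mathcal U(v)=\mathcal U(w).$$
A model $P$ is scale robust if $\{P\}$ is.

**DEFINITION 2.** A score $\varphi(j,\sigma)\in\mathbb R$ is *valid* for $\mathcal P$ if, for all $P\in\mathcal P$ and all $v$, the orderings maximizing $\sum_j\Psi_{P,j}(v)\varphi(j,\sigma)$ are exactly those compatible with $v$.

In applications, the conditional model given the covariates may be any member of $\mathcal P$, and may vary with them arbitrarily.

### 3.2 Geometric structure of a quantile partition

A *vertex system* $\rho$ assigns to each nonempty $S\subseteq\mathcal J$ a probability vector $\rho_S$ with support exactly $S$. Write $\pi=\rho_{\mathcal J}$. Every probability vector has a unique representation
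$$p=\sum_{S\in\mathcal C}\alpha_S\rho_S,\qquad \alpha_S>0, \tag{4}$$
in which $\mathcal C$ is a chain of sets. Indeed, the largest set $S$ must be the support of $p$, and its coefficient must be $\min_{j\in S}p_j/\rho_S(j)$. Subtracting this term reduces the support, and the argument repeats. Denote the chain by $\mathcal C_\rho(p)$.

Geometrically, the $J!$ simplices $\operatorname{conv}\{\rho_{S^\sigma_1},\dots,\rho_{S^\sigma_J}\}$ form a barycentric subdivision of $\Delta_{\mathcal J}$, with $\rho_S$ as the center of the face $\Delta_S$. Uniform vectors $\rho_S$ give Manski's partition (2).

**DEFINITION 3.** The *quantile class* $\mathcal Q(\rho)$ consists of the full attention models with $\mathcal C_\rho(\Psi_P(v))=\mathcal U(v)$ for all $v$.

### 3.3 Distributional route: General theorems

**THEOREM 1.** *For a nonempty class $\mathcal P$ of full attention models, the following are equivalent:*

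1. *$\mathcal P$ is scale robust.*
2. *Some score is valid for $\mathcal P$.*
3. *$\mathcal P\subseteq\mathcal Q(\rho)$ for some vertex system $\rho$.*

*In that case, every $P\in\mathcal P$ satisfies*
$$\rho_S(j)=P\big(\varepsilon_j=\max\nolimits_{k\in S}\varepsilon_k\big),\qquad j\in S. \tag{5}$$
*Each $\mathcal Q(\rho)$ is closed under mixtures and scale mixtures.*

By (5), distinct quantile classes are disjoint, so the nonempty ones are exactly the maximal scale robust classes. They are the multinomial counterparts of the classes in Section 2. In particular, no curved partition is scale robust.

Every error distribution defines a vertex system through (5). One might therefore expect any random utility model of choice across menus to serve as a quantile index. This is true for three alternatives and false for four or more.

**THEOREM 2** (Classification).

**A.** *If $J=2$, every $\mathcal Q(\rho)$ is nonempty.*

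**B.** *If $J=3$, then $\mathcal Q(\rho)$ is nonempty if and only if $\rho_{\{i,j\}}(i)>\pi_i$ for all $i\ne j$.*

**C.** *If $J\ge4$, then $\mathcal Q(\rho)$ is nonempty if and only if there is $b\in\Delta^\circ$ such that*
$$\rho_S(j)=\pi_j+\pi(S^c)\frac{b_j}{b(S)}\qquad\text{for all }j\in S\subseteq\mathcal J. \tag{6}$$

The three families have dimensions $1$, $5$ and $2J-2$. For any $J$, a member of the class with index (6) is obtained as follows. Draw an alternative $I$ from $\pi$ and, independently, i.i.d. standard exponential variables $\xi_j$. Set
$$\varepsilon_I=0,\qquad \varepsilon_j=-\xi_j/b_j\quad(j\ne I). \tag{7}$$
For $J=2$, the error difference has an asymmetric Laplace distribution.

**EXAMPLE 1.** Let $J=4$, let $\pi$ be uniform, and let $b=(4,2,1,1)/8$. Then $\rho_{\{1,2\}}=(7/12,5/12,0,0)$, and
$$p=(0.405,\,0.345,\,0.125,\,0.125)=0.5\,\pi+0.48\,\rho_{\{1,2\}}+0.02\,e_2 .$$
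In every model of this class, $p$ reveals $v_2>v_1>v_3=v_4$. Alternative 1 is chosen most often without having the highest index, even though all shares are equal at total indifference. $\blacksquare$

**Remark 1** (Identification). Suppose $\rho$ is known and the conditional model lies in $\mathcal Q(\rho)$ for almost every $x$. Let $\sigma(x,\tilde\beta)$ order the indices under $\tilde\beta$, with a fixed rule for ties, and let $\varphi$ be valid. The true $\beta$ maximizes $E\,\varphi(Y,\sigma(x,\tilde\beta))$. Another value does so if and only if its ordering is almost surely compatible with the true indices. This condition does not involve $\rho$. Hence the covariate conditions that identify $\beta$ by maximum score under (2) do so in every quantile class.

### 3.4 Smooth models: A weighted rank order property

Call $P$ *smooth* if $\Psi_P$ is differentiable at $0$ with nonzero derivative. Logit and nondegenerate probit models are smooth. The system $\rho_S=\pi^S$, which is (6) with $b=\pi$, is the choice rule of Luce (1959). For it, $\mathcal C_\rho(p)$ is the chain of upper sets of $(p_j/\pi_j)_j$ whenever $p\in\Delta^\circ$. Its quantile class therefore consists of the models satisfying (3).

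**THEOREM 3.** *Let $J\ge3$, let $P$ be a full attention model, and let $\pi=\Psi_P(0)$.*

**A.** *If $P$ is smooth, it is scale robust if and only if (3) holds for all $v,j,k$.*

**B.** *Property (3) holds for all $v,j,k$ if and only if, for all $j\ne k$,*
$$P\Big(\varepsilon_j>\varepsilon_k\ \Big|\ \big(\varepsilon_m-\max\{\varepsilon_j,\varepsilon_k\}\big)_{m\ne j,k}\Big)=\frac{\pi_j}{\pi_j+\pi_k}\quad\text{a.s.} \tag{8}$$

**C.** *Let the errors be independent, with c.d.f.s $F_j$ and bounded, continuous, positive densities. If $F_j=F^{\pi_j}$ for a common c.d.f. $F$, then $P$ is scale robust. The converse holds if each error's characteristic function is nonzero on a dense set.*

**D.** *The model with errors $\varepsilon+w$ is scale robust for every $w\in\mathbb R^J$ if and only if $\Psi_{P,j}(v)\propto\pi_je^{\lambda v_j}$ for some $\lambda>0$.*

Condition (8) makes zero a fixed conditional quantile of each error difference. With uniform $\pi$, it is necessary and sufficient for Manski's property (2). In part C, any $\pi\in\Delta^\circ$ can be used as the vector of exponents, and $F$ may depend freely on covariates.

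Part D marks a limit of the binary analogy. A binary error satisfies some quantile restriction after every location shift. With three or more alternatives, each quantile class is nonparametric, but only logit has a quantile at every location.

**COROLLARY 1.** *Let $J\ge3$. Under full attention, centered Gaussian errors with nonsingular covariance admit a valid score if and only if $\operatorname{Var}(\varepsilon_j-\varepsilon_k)$ is the same for all $j\neq k$.*

For example, each of the three correlated probit specifications in Komarova (2026) loses ranking recovery when the scale is unobserved.

### 3.5 Behavioral route: Consideration sets

Now let $(\varepsilon,A)$ have any distribution satisfying Assumption 1. Two kinds of rules arise.

A *translated rule* has parameters $\pi,a,b\in\Delta^\circ$. A model obeys it if, for every $v$,
$$\Psi_P(v)-\pi=\sum_{S\in\mathcal U(v),\,S\ne\mathcal J}\alpha_S\big(b^S-a^{S^c}\big)\quad\text{for some }\alpha_S>0. \tag{9}$$
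Each gap in the ranking moves demand out of the lower group in proportion to $a$, and into the upper group in proportion to $b$.

Let $\rho$ be the system (6) with index $(a,b)$. Then $\rho_S-a=a(S^c)(b^S-a^{S^c})$. For small $\eta>0$, (9) is therefore the representation (4) of $a+\eta(\Psi_P(v)-\pi)$. So (9) determines the ranking, and its regions are the cones of a full attention rule with the apex moved from $a$ to $\pi$. The same identity shows that the vectors $b^S-a^{S^c}$ along a chain are linearly independent.

A *star rule* has a center $o\in\mathcal J$, an apex $\pi\in\Delta^\circ$, and positive numbers $a_j,b_j$ for $j\ne o$. A model obeys it if $v$ always has the same ranking as $z$, where $p=\Psi_P(v)$ and
$$z_o=0,\qquad z_j=\frac{(p_j-\pi_j)_+}{b_j}-\frac{(\pi_j-p_j)_+}{a_j}\quad(j\ne o). \tag{10}$$

**THEOREM 4.** *Let $J\ge4$.*

**A.** *A nonempty class of models that is closed under finite mixtures is scale robust if and only if all its members obey one translated rule or one star rule.*

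**B.** *A scale robust model whose comparison graph is not a star obeys a translated rule. If it is also smooth, then $a=b$, and the rule ranks alternatives by $(p_j-\pi_j)/a_j$.*

**C.** *Every translated rule and every star rule is obeyed by some model.*

The arrangements in Corollary 2 of Komarova (2026) are the cases $a=b$ of these two families. Theorem 4 assumes no exchangeability, no independence between attention and errors, and no linearity of the boundaries.

## 4 Conclusion

Binary quantile restrictions have multinomial counterparts, and scale robustness determines them. Under full attention they are exactly the maximal classes with a valid maximum score criterion. For four or more alternatives they are indexed by two probability vectors, which coincide in smooth models. Limited attention then moves the apex of the partition and adds only the star rules.

The necessity results use full support and unrestricted indices. I do not classify limited attention rules for $J=3$, and I do not study estimation of an unknown quantile index.

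## Appendix

### A Auxiliary results

Fix a model $P$, and write $\Psi=\Psi_P$ and $\pi=\Psi(0)$. Let $K=\sum_B\gamma_B\Delta_B$ be the Minkowski sum over active menus. By connectedness, this polytope has dimension $J-1$. Throughout, $g$ is a continuous density that is positive on $(1,2)$ and zero elsewhere, and $G$ is its c.d.f.

The first lemma adapts the standard inversion argument (Hotz and Miller, 1993; Norets and Takahashi, 2013; Komarova, 2026, Theorem 7).

**Lemma 1.** *The map $\Psi$ is a homeomorphism from $\mathbb R^J/\mathbb R\mathbf 1$ onto $\operatorname{relint}K$. Raising $v_k$ strictly raises $\Psi_k$ and weakly lowers every other coordinate.*

**Proof.** The function $W(v)=E[\max_{j\in A}(v_j+\varepsilon_j)-\max_{j\in A}\varepsilon_j]$ is finite and convex. Ties have probability zero, so it has the continuous gradient $\Psi$. By full support, the choice probabilities given $A=B$ lie in $\operatorname{relint}\Delta_B$. Hence $\Psi(v)\in\operatorname{relint}K$.

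Suppose $w-v$ is not constant, and let $T$ be the set where it is largest. Moving from $v$ to $w$ shifts no agent out of $T$. It shifts a positive mass into $T$, because some active menu meets both $T$ and $T^c$. This proves injectivity. When only $v_k$ rises, every agent who switches moves to $k$, which gives the last claim.

For $p\in\operatorname{relint}K$ and nonconstant $v$, we have $W(tv)/t\to\max_{q\in K}q\cdot v>p\cdot v$ as $t\to\infty$. The convex function $W(v)-p\cdot v$ therefore attains a minimum, where $\Psi=p$. Invariance of domain completes the proof. $\blacksquare$

**Lemma 2.** *Let $P$ be scale robust. There is a triangulation of $K$, with each full-dimensional simplex labeled by an ordering, such that the following holds. For every scale mixture $Q$ of $P$ and every $v$, the orderings compatible with $v$ are the labels of the simplices containing $\Psi_Q(v)$. Under full attention, $P\in\mathcal Q(\rho)$ with $\rho$ given by (5).*

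**Proof.** For $u\in\mathbb R^J$, let $B[u]$ be the set of maximizers of $u$ on $B$. The face of $K$ on which $q\mapsto u\cdot q$ is largest is $K[u]=\sum_B\gamma_B\Delta_{B[u]}$. Moreover, $K[u']\subseteq K[u]$ if and only if $B[u']\subseteq B[u]$ for all active $B$.

As $t\to\infty$, $\Psi(tu)$ converges to the distribution of the maximizer of $\varepsilon$ on $A[u]$. This limit depends only on the face $K[u]$, and by full support it lies in the relative interior of that face. Denote it by $\zeta(K[u])$. The simplices
$$\Sigma=\operatorname{conv}\{\zeta(K_0),\dots,\zeta(K_{J-1})\},$$
one for each flag of nonempty faces $K=K_0\supsetneq\dots\supsetneq K_{J-1}$, form a barycentric subdivision of $K$.

Fix a flag, write $K_r=K[u_r]$ with $u_0=0$, and put $v^M=\sum_{r}M^{-r}u_r$. For $r\ge1$, the functionals $\mathbf 1,u_1,\dots,u_{r-1}$ are constant on $K_{r-1}$, while $u_r$ is not. So $\mathbf 1,u_1,\dots,u_{J-1}$ form a basis, and no two alternatives are tied in every $u_r$. Thus $v^M$ has one strict ordering for all large $M$. Use it as the label of $\Sigma$.

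As $M\to\infty$,
$$M^{r+1/2}v^M=\sum_{n\le r}M^{r-n+1/2}u_n+o(1).$$
In an active menu $B$, the members of $B[u_r]$ maximize every $u_n$ with $n\le r$. Their indices thus agree up to $o(1)$ and exceed the others in $B$ by a diverging amount. Hence $\Psi(M^{r+1/2}v^M)\to\zeta(K_r)$ for $r=0,\dots,J-1$.

A given interior point of $\Sigma$ is therefore a convex combination of these $J$ probability vectors when $M$ is large. That is, a scale mixture of $P$ generates it at $v^M$. By scale robustness, any index vector that generates this point under any scale mixture is strictly ordered by the label of $\Sigma$.

If $\Psi_Q(v)\in\Sigma$, Lemma 1 gives vectors $w\to v$ with $\Psi_Q(w)$ interior to $\Sigma$. So the label of $\Sigma$ is compatible with $v$. Conversely, let $\sigma$ be compatible with $v$, and take $w\to v$ strictly ordered by $\sigma$. Each $\Psi_Q(w)$ lies in a simplex, whose label must be $\sigma$. The simplices are closed and finite in number, so one with label $\sigma$ contains $\Psi_Q(v)$.

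Under full attention, $\zeta(\Delta_S)=\rho_S$, and the flags are $K_r=\Delta_{S^\sigma_{J-r}}$. Taking $u_r=\mathbf 1_{S^\sigma_{J-r}}$ shows that this flag has label $\sigma$. Thus $\mathcal C_\rho(\Psi(v))$ and $\mathcal U(v)$ lie in the same maximal chains. Both contain $\mathcal J$, so they are equal. $\blacksquare$

**Lemma 3.** *Let $P$ be scale robust, and let $V$ be the set of index vectors with a given ranking that has $r+1$ tie blocks. Then $\Psi$ maps the closure of $V$ into an affine subspace of dimension $r$.*

**Proof.** By Lemmas 1 and 2, $\Psi_Q(V)$ is the same for all scale mixtures $Q$ of $P$, and it is a finite union of relatively open simplices. To show that this union cannot bend, take the mixture in which $1/s$ has density $g$.

Let the blocks $T_0,\dots,T_r$ have index values $y_0>\dots>y_r$, and let $Z_n=\max_{j\in A\cap T_n}\varepsilon_j$. The best considered member of a block does not depend on $y$. Given $(\varepsilon,A)$, if block $n$ meets $A$, that member is chosen with probability
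$$h_n(y)=\Big[G\Big(\min_{m<n}\frac{Z_n-Z_m}{y_m-y_n}\Big)-G\Big(\max_{m>n}\frac{Z_n-Z_m}{y_m-y_n}\Big)\Big]_+ .$$
Here $m$ ranges over blocks meeting $A$, with $\min\varnothing=\infty$ and $\max\varnothing=-\infty$. Put $h_n=0$ if block $n$ misses $A$.

Since $tg(t)$ is bounded, $h_n$ is locally Lipschitz in $y$, uniformly in $(\varepsilon,A)$. At any fixed $y$ the displayed ratios are almost surely distinct, and then $h_n$ is continuously differentiable near $y$. By dominated convergence, $\Psi_Q$ is continuously differentiable on $V$.

The Jacobian of the block probabilities $Eh_n$ has zero row sums and nonpositive off-diagonal entries. Its $(n,m)$ entry is negative if an active menu meets both blocks. Indeed, with positive probability their ratio lies in $(1,2)$ while all other blocks are far behind. A null vector of this matrix that is largest at $n$ takes the same value at every neighbor of $n$, so it is constant by connectedness. Hence the derivative of $\Psi_Q$ on $V$ has rank $r$ everywhere.

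The simplices in $\Psi_Q(V)$ have dimension at most $r$, so finitely many $r$-dimensional affine subspaces cover $\Psi_Q(V)$. Their preimages form a finite closed cover of $V$, and so their interiors have dense union. On each interior, the range of the derivative is the direction space of the corresponding subspace. By continuity and constant rank, this range takes finitely many values on all of $V$. It is then constant, since $V$ is connected. Thus $\Psi(V)=\Psi_Q(V)$ lies in one $r$-dimensional affine subspace, and continuity extends this to the closure. $\blacksquare$

For nonempty proper $S$, define $d_S=\lim_{t\to\infty}\Psi(t\mathbf 1_S)-\pi$. Its coordinates sum to zero, and are nonnegative on $S$ and nonpositive on $S^c$. By full support, $d_S(j)\ne0$ exactly when $j$ has a neighbor on the other side of the cut $(S,S^c)$.

**Lemma 4.** *Let $J\ge4$, and let $P$ be scale robust with a comparison graph that is not a star. There are $a,b\in\Delta^\circ$ such that every $d_S$ is a positive multiple of $b^S-a^{S^c}$.*

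**Proof.** *Step 1: three blocks.* Let $\varnothing\ne T\subsetneq S\subsetneq\mathcal J$. The nonzero vectors $d_T$ and $d_S$ are linearly independent. Otherwise $d_T(T)>0$ and $d_S(T)\ge0$ would make one a positive multiple of the other. They have opposite weak signs on $S\setminus T$, so both would vanish there, and $S\setminus T$ would be disconnected from the rest. Lemma 3 now gives
$$\Psi(x\mathbf 1_T+y\mathbf 1_S)-\pi\in\operatorname{span}(d_T,d_S),\qquad x,y\ge0. \tag{A.1}$$

Suppose an edge joins $T$ to $S\setminus T$. Let $y\to\infty$ in (A.1), once with $x=0$ and once with $x=1$. The two limits differ. They agree on $S^c$, whose members are then chosen only from menus inside $S^c$. So a nonzero combination of $d_T$ and $d_S$ vanishes on $S^c$. Since $d_S$ does not vanish there,
$$d_T\text{ is a multiple of }d_S\text{ on }S^c. \tag{A.2}$$

*Step 2: the graph is complete.* Let $h$ and $m$ be adjacent, with neither a leaf. Apply (A.2) with $T=\{h\}$ and $S=\{h,m\}$. The multiple is nonzero because $h$ has another neighbor. Hence every neighbor of $m$ outside $S$ is a neighbor of $h$. By symmetry, $h$ and $m$ have the same closed neighborhood.

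A connected graph that is not a star has at least two non-leaves. They induce a connected subgraph, and every leaf is adjacent to one of them. So they share one closed neighborhood, which is $\mathcal J$. There are then no leaves, and the graph is complete. In particular, all coordinates of every $d_S$ are nonzero.

*Step 3: the vector $a$.* By (A.2) with $S^c=\{k,l\}$, the ratio $d_T(k)/d_T(l)$ is the same for all $T$ omitting $k$ and $l$. Since $J\ge4$, any three alternatives are omitted by a common $T$, so these ratios multiply consistently. They therefore equal $a_k/a_l$ for some $a\in\Delta^\circ$. Thus $d_S$ is proportional to $a$ on $S^c$.

*Step 4: the vector $b$.* Let $T=\{k,l\}\subsetneq S\subsetneq\mathcal J$. I claim that
$$d_S(k)/d_S(l)=d_T(k)/d_T(l). \tag{A.3}$$
Put
$$u=\frac{\mathbf 1_{S\setminus T}}{a(S\setminus T)}-\frac{\mathbf 1_{S^c}}{a(S^c)},\qquad \bar p(v)=\int\Psi(v+t\mathbf 1_T)\,g(t)\,dt .$$
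Then $u\cdot d_S>0$, while Step 3 gives $u\cdot d_T=u\cdot d_{\{k\}}=u\cdot d_{\{l\}}=0$.

Let $I$ and $X$ be the maximizer and the maximum of $\varepsilon$ on $A\cap T$. Let $N$ and $Z$ be those on $A\setminus T$, and let $\mathcal E$ be the event that both sets are nonempty. Write $X(v)$, $N(v)$ and $Z(v)$ for the same objects computed from $v+\varepsilon$. On $\mathcal E$, the agent described by $\bar p(v)$ chooses outside $T$ with probability $G(Z(v)-X(v))$.

Fix $i\in T$. The vector $xe_i$ leaves $N$ unchanged, and $xu$ leaves $I$ unchanged. Up to terms constant in $x$,
$$u\cdot\bar p(xe_i)=E\big[1_{\mathcal E}\,u_N\,G(Z-X(xe_i))\big],\qquad \bar p_i(xu)=-E\big[1_{\mathcal E}1_{\{I=i\}}\,G(Z(xu)-X)\big].$$
By dominated convergence, both have the derivative $-E[1_{\mathcal E}1_{\{I=i\}}u_N\,g(Z-X)]$ at $x=0$. The first function is constant for $x\ge0$, by (A.1) applied to $\{i\}\subsetneq T$. Hence
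$$\bar p_i(xu)-\bar p_i(0)=o(x),\qquad i=k,l. \tag{A.4}$$

For $x>0$, comparing the two maximization problems gives $u_{N(xu)}\ge u_N$. Therefore
$$u\cdot\big(\bar p(xu)-\bar p(0)\big)\ge E\big[1_{\mathcal E}\,u_N\{G(Z(xu)-X)-G(Z-X)\}\big]=\kappa x+o(x), \tag{A.5}$$
where $\kappa=E[1_{\mathcal E}\,u_N^2\,g(Z-X)]>0$ by full support.

For small $x>0$ and $t\in[1,2]$, the proper upper sets of $xu+t\mathbf 1_T$ are $T$ and $S$. By (A.1),
$$\bar p(xu)-\bar p(0)=\lambda(x)d_T+\mu(x)d_S,$$
and (A.5) gives $\liminf_{x\downarrow0}\mu(x)/x>0$. If (A.3) failed, $d_T$ and $d_S$ would be linearly independent on the coordinates $k,l$. Then (A.4) would force $\mu(x)=o(x)$, a contradiction.

This proves (A.3). Every triple is a proper subset of $\mathcal J$, so the ratios again multiply consistently. Thus, for some $b\in\Delta^\circ$, each $d_S$ is proportional to $b$ on $S$. The coordinates of $d_S$ sum to zero, which gives the result. $\blacksquare$

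### B Proofs for Section 3

**Proof of Theorem 1.** *(1) implies (3).* Fix $P_0\in\mathcal P$. By Lemma 2, $P_0\in\mathcal Q(\rho)$ for some $\rho$. For any $P\in\mathcal P$ and $v$, Lemma 1 gives $w$ with $\Psi_{P_0}(w)=\Psi_P(v)$. Then $\mathcal U(v)=\mathcal U(w)=\mathcal C_\rho(\Psi_P(v))$.

*(3) implies (2).* The vectors $\rho_{S^\sigma_1},\dots,\rho_{S^\sigma_J}$ form a triangular basis of $\mathbb R^J$. Let $\alpha^\sigma_m(p)$ be the coordinates of $p$ in this basis, and for $\delta>0$ set
$$L_\sigma(p)=\sum_m\delta^{J-m}\alpha^\sigma_m(p).$$
If $S$ is one of the sets $S^\sigma_m$, then $L_\sigma(\rho_S)=\delta^{J-|S|}$. Otherwise, let $m$ be the smallest integer with $S\subseteq S^\sigma_m$. Then $m>|S|$ and $\sigma_m\in S$. So $\alpha_m^\sigma(\rho_S)>0$, and the later coordinates vanish. Hence $L_\sigma(\rho_S)>\delta^{J-|S|}$ for small $\delta$. Fix $\delta$ small enough for all of the finitely many pairs $(\sigma,S)$.

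For $p$ as in (4), it follows that $L_\sigma(p)\ge\sum_{S}\alpha_S\delta^{J-|S|}$. Equality holds exactly when $\mathcal C_\rho(p)$ is contained in the chain of $\sigma$. Thus $\varphi(j,\sigma)=-L_\sigma(e_j)$ is valid.

*(2) implies (1).* Under a scale mixture, the expected score at $v$ is an average of expected scores at the vectors $v/s$. These all have the same maximizers, so the score remains valid. Equal probability vectors then have the same compatible orderings, and hence the same ranking.

For $P\in\mathcal Q(\rho)$, we have $\Psi_P(0)=\pi$, and $\Psi_P(t\mathbf 1_S)$ lies on the segment $[\pi,\rho_S]$ for $t>0$. Its limit as $t\to\infty$ is supported on $S$, so it equals $\rho_S$. This is (5). Finally, averaging representations (4) that share a chain preserves the chain, which gives the closure properties. $\blacksquare$

**Proof of Theorem 2.** *Necessity.* Let $P\in\mathcal Q(\rho)$. For $J=3$, (5) gives $\rho_{\{i,j\}}(i)-\pi_i=P(\varepsilon_k>\varepsilon_i>\varepsilon_j)>0$. For $J\ge4$, Lemma 4 applies with $d_S=\rho_S-\pi$. On $S$, this vector is proportional to $b$ and sums to $\pi(S^c)$. This is (6).

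*Sufficiency in A and C.* Every vertex system for $J=2$ has the form (6), so it suffices to verify (7). Let $M=\max_j(v_j-\xi_j/b_j)$, with the maximum taken over all $j$, including $I$. The agent chooses $I$ if $v_I>M$, and otherwise chooses the alternative attaining $M$.

Put $S_y=\{j:v_j>y\}$. The c.d.f. of $M$ is $\Lambda(y)=\exp\{-\sum_jb_j(v_j-y)_+\}$, so $\Lambda'(y)=b(S_y)\Lambda(y)$ almost everywhere. The event that $j$ attains $M$ at level $y$ has density $b_j1\{j\in S_y\}\Lambda(y)$. Since $I$ is independent of $\xi$,
$$\Psi_j(v)=\pi_j\Lambda(v_j)+b_j\int_{-\infty}^{v_j}\pi(S_y^c)\Lambda(y)\,dy=\int_{-\infty}^{\max v}\rho_{S_y}(j)\,d\Lambda(y).$$
The sets $S_y$ with $y<\max v$ are exactly the upper sets of $v$, and each receives positive $\Lambda$-measure. Hence $\mathcal C_\rho(\Psi(v))=\mathcal U(v)$.

*Sufficiency in B.* For each ordering, put $q_{kij}=\rho_{\{i,j\}}(i)-\pi_i>0$. Then $q_{kij}+q_{kji}=\pi_k$, so $q$ is a distribution on orderings. Choose $c>1$ large enough that every $\theta_{ijk}=c\,q_{ijk}/\pi_i$ is at least 1.

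With probability $q_{ijk}$, set $(\varepsilon_i,\varepsilon_j,\varepsilon_k)=(0,-X,-Z)$. Here $X$ is standard exponential and, with $\theta=\theta_{ijk}$,
$$P(Z>t\mid X=x)=e^{-(t-x)}(x/t)^{\theta-1},\qquad t\ge x.$$
The pair $(X,Z)$ has a positive density on $\{0<x<z\}$, so Assumption 1 holds. Integrating over $X$ gives $P(Z>t)=e^{-t}(1+t/\theta)$.

For $t\ge0$ and distinct $i,j,k$,
$$\Psi_i(te_k)=q_{ikj}e^{-t}+q_{ijk}e^{-t}(1+t/\theta_{ijk})=\pi_ie^{-t}(1+t/c),$$
$$\Psi_i(t\mathbf 1_{\{i,j\}})=\pi_i+q_{kij}(1-e^{-t}).$$
Thus $\Psi$ maps each of the six rays $\{t\mathbf 1_S:t\ge0\}$ onto the segment $[\pi,\rho_S)$. By Lemma 1, the image of each open sector between adjacent rays is connected and avoids these segments. It therefore lies in one open triangle of the subdivision. The closure of that triangle contains the images of both bounding rays, which identifies it as the triangle of the sector's ordering. Hence $P\in\mathcal Q(\rho)$. $\blacksquare$

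**Proof of Theorem 3.** **A.** Property (3) implies scale robustness by Theorem 1. Conversely, let $P\in\mathcal Q(\rho)$, and let $D\neq0$ be the derivative of $\Psi$ at $0$. Then $D\mathbf 1_S$ is a multiple of $\rho_S-\pi$. In particular, $De_k=\lambda_k(e_k-\pi)$. Since $D\mathbf 1=0$, we get $\lambda_k=\lambda\pi_k$ with $\lambda\ne0$. Summing over $k\in S$ gives $D\mathbf 1_S=\lambda\pi(S)(\pi^S-\pi)$. For proper $S$, the vectors $\pi^S-\pi$ and $\rho_S-\pi$ are thus proportional. Both equal $-\pi$ on $S^c$, so $\rho_S=\pi^S$.

**B.** Let $R$ be the conditioning vector in (8). When $v_j=v_k$,
$$\Psi_j(v)=P\big(\varepsilon_j>\varepsilon_k,\ R_m\le v_j-v_m\text{ for all }m\ne j,k\big),$$
and likewise for $k$. Lower orthants determine finite measures. So (8) is equivalent to $p_j/\pi_j=p_k/\pi_k$ whenever $v_j=v_k$. By Lemma 1, $p_j/\pi_j-p_k/\pi_k$ is strictly increasing in $v_j$, so this equality is equivalent to (3).

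**C.** If $F_j=F^{\pi_j}$, then $dF_j=\pi_jF_j\,d\log F$. Hence $\Psi_j(v)/\pi_j$ is the value at $t=v_j$ of
$$\int\prod_mF_m(y+t-v_m)\,d\log F(y).$$
The integrand does not depend on $j$ and is strictly increasing in $t$, which gives (3).

Conversely, the density assumptions and dominated convergence make $P$ smooth, so scale robustness gives (3). For distinct $j,k,m$, set $v_j=v_k=0$ and $v_m=t$, and send the other indices to $-\infty$. Then $\int F_m(y-t)\,d\nu(y)=0$ for all $t$, where
$$d\nu=F_k\,dF_j/\pi_j-F_j\,dF_k/\pi_k$$
is a finite signed measure. So the convolution of $\nu$ with the distribution of $-\varepsilon_m$ is zero. The Fourier transform of $\nu$ is continuous and vanishes on a dense set, so $\nu=0$. Dividing by $F_jF_k$ and integrating from $y$ to $\infty$ gives $F_j^{1/\pi_j}=F_k^{1/\pi_k}$.

**D.** Every shifted logit model satisfies (3) with its own shares. Conversely, apply Theorem 1 to the errors $\varepsilon+w$. For $t>0$, it places $\Psi(w+te_m)$ on the segment $[\Psi(w),e_m]$. Hence $\Psi_j/\Psi_k$ does not depend on $v_m$ for $m\ne j,k$, and we may write $\log(\Psi_j/\Psi_k)=f_{jk}(v_j-v_k)$. These functions are continuous and strictly increasing, and they satisfy $f_{jk}(x)+f_{km}(y)=f_{jm}(x+y)$. By Cauchy's equation, they are affine with a common slope $\lambda>0$. $\blacksquare$

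**Proof of Corollary 1.** Equal variances give the error differences the same distribution as under i.i.d. normal errors, so (2) holds and Theorem 1 applies. Conversely, a valid score implies $\rho_S=\pi^S$ by Theorems 1 and 3. Each pairwise probability in (5) is $1/2$, so $\pi$ is uniform, and each member of a triple wins with probability $1/3$. That probability is $1/4+\arcsin(r)/(4\arcsin 1)$, where $r$ is the correlation of the two relevant differences. Hence $r=1/2$. Any three errors thus form an equilateral triangle in $L^2$, and all the variances agree. $\blacksquare$

**Proof of Theorem 4.** **B.** Take $a,b$ from Lemma 4. Fix an ordering $\sigma$ and $m<J$. Write $S_n=S^\sigma_n$, $k=\sigma_m$, $l=\sigma_{m+1}$, $T=S_{m-1}$ and $L=S_{m+1}^c$, where $T$ or $L$ may be empty. Define $c\in\mathbb R^J$ by $c_k=1$, $c_l=0$, $c=c_T$ on $T$ and $c=c_L$ on $L$, where
$$c_T=\frac{a_k+a(L)c_L}{a_k+a_l+a(L)},\qquad c_L=\frac{b_k+b(T)c_T}{b_k+b_l+b(T)} .$$
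The right-hand sides define a contraction of $[0,1]^2$ into $(0,1)^2$, so there is a solution in $(0,1)^2$.

For $n<m$, both $c\cdot b^{S_n}$ and $c\cdot a^{S_n^c}$ equal $c_T$. For $m<n<J$, both equal $c_L$. Hence $c\cdot d_{S_n}=0$ for $n\ne m$. The vectors $d_{S_1},\dots,d_{S_{J-1}}$ form a basis of the vectors summing to zero.

Let $\sigma$ be compatible with $v$. If $v_k=v_l$, Lemma 3 places $\Psi(v)-\pi$ in the span of the $d_{S_n}$ with $n\neq m$, so $c\cdot(\Psi(v)-\pi)=0$. If $v_k>v_l$, lowering $v_k$ to $v_l$ preserves compatibility. Raising it back moves positive probability to $k$, which has the strictly largest coefficient in $c$. So $c\cdot(\Psi(v)-\pi)>0$.

Taking $v=t\mathbf 1_{S_m}$ and $t\to\infty$ gives $c\cdot d_{S_m}\ge0$. The inequality is strict because $c$ is not constant. The coefficient of $d_{S_m}$ in $\Psi(v)-\pi$ is therefore zero when $v_k=v_l$ and positive when $v_k>v_l$. This proves (9).

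If $P$ is smooth, the argument for Theorem 3A applies with $a$ in place of $\pi$, since $d_{\{k\}}$ is a multiple of $e_k-a$. It makes $b^S-a^{S^c}$ proportional to $a^S-a$, so $b=a$. Then (9) orders the numbers $(p_j-\pi_j)/a_j$ as $v$ is ordered.

**A.** For either kind of rule, the set of probability vectors allowed at a given ranking is closed under averaging. A rule obeyed by $P$ is thus obeyed by its scale mixtures. Since the rule determines the ranking, sufficiency follows.

For necessity, first consider a single scale robust model. By part B, only a star graph remains. Let $o$ be its center. The active non-singleton menus are the pairs $\{o,j\}$, so $\Psi_j(v)-\pi_j=f_j(v_j-v_o)$ for $j\ne o$, where $f_j$ is strictly increasing and $f_j(0)=0$. Apply Lemma 3 to the two rays $\{\pm te_o:t>0\}$. It gives positive constants and a strictly increasing $f$ with $f_j=b_jf$ on $[0,\infty)$ and $f_j=a_jf$ on $(-\infty,0]$. Then $z_j=f(v_j-v_o)$ in (10), so the model obeys a star rule.

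Now take two members $P,P'$ of the class, with apexes $\pi,\pi'$. For small $\lambda>0$, their mixture generates $(1-\lambda)\pi+\lambda\pi'$ at total indifference, and this point lies in the image of $\Psi_P$ by Lemma 1. Scale robustness forces it to equal $\pi$, so $\pi'=\pi$. Both images contain a neighborhood of $\pi$, on which the two rules must agree. Each rule is constant along open rays from $\pi$, so they agree everywhere.

**C.** For a translated rule, let a small fraction $\eta$ of agents have full attention and errors (7) with index $(a,b)$. Give each singleton $\{j\}$ probability $\pi_j-\eta a_j$. The proof of Theorem 2 then gives (9).

For a star rule, give each menu $\{o,j\}$ probability $\eta(a_j+b_j)$. Let the differences $\varepsilon_j-\varepsilon_o$ be independent of each other and of $A$, with density proportional to $b_je^{t}$ for $t<0$ and $a_je^{-t}$ for $t>0$. For small $\eta$, singleton probabilities can be chosen so that $\Psi(0)=\pi$. Then
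$$z_j=\eta\operatorname{sgn}(v_j-v_o)\big(1-e^{-|v_j-v_o|}\big),$$
which has the same ranking as $v$. $\blacksquare$
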